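\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\biboptions{comma,round,authoryear}
\newcommand{\U}{\mathcal U_\kappa}
\newcommand{\bI}{\mathbf I}

\begin{document}
\begin{frontmatter}
\title{\textbf{On Recovering Dependence from the Bivariate Zenga Curve: An Archimedean Dichotomy for Smooth Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The vector-valued bivariate Zenga curve records the inequality of each of two variables among the units that exceed a threshold in the other. We ask how accurately it fixes their dependence when the marginals are known. For lognormal marginals and copula densities bounded above and away from zero, a uniform error $\delta$ in the curve leaves a worst-case error of exact order $(\log 1/\delta)^{-2}$ in the copula and in Spearman's rho. Among survival copulas that are analytic with positive density on the closed unit square, this rate occurs locally at the Archimedean ones, including independence, and nowhere else. Near any other, the rate is $\sqrt\delta$ up to a logarithmic factor. A logarithmic lower bound also holds for generalized beta marginals of the second kind with bounded density and finite variance. For smooth distributions we prove a corresponding dichotomy for exact identification from intermediate quantile levels. The indistinguishable distributions are constructed from the Baker--Campbell--Hausdorff series.
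\end{abstract}
\end{frontmatter}

\section{Introduction}
Since \citet{lorenz1905}, inequality has been described by curves as well as by indices. The curve of \citet{zenga2007} compares the mean $M^-(u)$ of the poorest fraction $u$ of a population with the mean $M^+(u)$ of the rest, through
\[
I(u)=1-\frac{M^-(u)}{M^+(u)},\qquad 0<u<1 .
\]
Like the Lorenz curve, it determines the distribution up to scale; see \citet{nair2012} and \citet{arnold2015}. For several attributes, one would like an inequality curve to retain the dependence between them as well. Multivariate Lorenz curves that reflect dependence have been proposed by \citet{koshevoy1996}, \citet{grothe2022} and \citet{fan2022}, among others.

\par Using the bivariate quantile function of \citet{vineshkumar2019}, \citet{shifna2026a} introduced the vector-valued bivariate Zenga curve (VBZC) $\bI=(I_{12},I_{21})$. Its components are the Zenga curves of each variable given that the other exceeds a quantile. They use it to describe directional dependence, and their Theorem 5.1 asserts that it determines the joint distribution. The proof, however, uses two conditional mean functions which the curve does not supply. These functions appear as hypotheses in the corresponding theorem for Lorenz surfaces \citep[Theorem 5.1]{shifna2026b}, and Example \ref{lomax} below shows that they cannot simply be dropped. Thus the VBZC specifies each conditional distribution only up to scale, as in the models studied by \citet{lakhani2025}. We know of no earlier quantitative result on how much dependence is lost with these scales.

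\par The aim of this paper is to measure that loss. Fix the marginals, and suppose that the curve is known up to a uniform error $\delta$. For lognormal marginals and copula densities bounded above and away from zero, we prove that the worst-case uncertainty in the copula is of exact order
\[
(\log 1/\delta)^{-2}.
\]
In particular, a positively and a negatively quadrant dependent distribution can have Spearman correlations of order $\pm\varepsilon$ and Zenga curves that differ by at most $\exp(-c/\sqrt\varepsilon)$. We also locate the instability. Among survival copulas that are analytic with positive density on the closed square, it occurs exactly at the Archimedean ones. Near any other, the rate is $\sqrt\delta$ up to a logarithmic factor. Theorem \ref{main} gives these results for a class of marginals indexed by their tails. If only intermediate quantile levels are used, as in the data analysis of \citet{shifna2026a}, then near every smooth Archimedean copula there are distinct distributions whose curves agree exactly (Theorem \ref{window}).

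\par The lower bounds rest on a link with Hamiltonian mechanics. On the logarithmic scale, two survival functions with the same marginals and VBZC differ both by a horizontal shear and by a vertical shear. Each is therefore conserved by a composition of two shears. A composition of small shears is a step of the symplectic Euler method for a Hamiltonian $A(\xi)+B(\eta)$, and the functions of such sums are the Archimedean survival functions. It is known that this method nearly conserves a modified Hamiltonian, with exponentially small error \citep{neishtadt1984,benettin1994,hairer2006}. We borrow that idea and prove the tail estimates needed to turn it into probability distributions.

\par Section 2 contains the definitions and Section 3 the upper bounds. Section 4 constructs distributions with nearly equal curves and proves the main theorem. Section 5 treats intermediate quantile levels, and Section 6 applies the results to rank correlation.

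\section{Vector-valued Zenga curve and its modulus of continuity}
For a positive random variable $Y$ with quantile function $Q$ and finite mean $\mu$, let
\[
M^-(u)=\frac1u\int_0^uQ(p)\,dp,\qquad M^+(u)=\frac1{1-u}\int_u^1Q(p)\,dp .
\]
The Zenga curve $I_Y=1-M^-/M^+$ and the Lorenz curve $L_Y(u)=uM^-(u)/\mu$ satisfy
\begin{equation}\label{ident}
\frac{\mu}{M^+(u)}=1-uI_Y(u),\qquad I_Y(u)=\frac{u-L_Y(u)}{u\,(1-L_Y(u))}.
\end{equation}
Let $(X_1,X_2)$ be positive, with finite means and marginal quantile functions $Q_1,Q_2$. Then $I_{12}(\cdot,u_2)$ is the Zenga curve of $X_1$ given $X_2>Q_2(u_2)$, and $I_{21}(u_1,\cdot)$ is that of $X_2$ given $X_1>Q_1(u_1)$.

\par Letting the conditioning level tend to zero recovers each marginal up to scale, and we regard the marginals as fixed and known. We write $f_i$, $F_i$ and $\bar F_i$ for the density, distribution function and survival function of $\log X_i$. Each $f_i$ is assumed positive and $C^\infty$ on $\mathbb R$. The word copula always means the survival copula $C$, so that
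\[
S(\xi,\eta)=P(\log X_1>\xi,\ \log X_2>\eta)=C\big(\bar F_1(\xi),\bar F_2(\eta)\big).
\]
Its density is $c$ and its VBZC is $\bI_C$. Subscripts and accents on $C$ carry over to $S$ and $c$. The independence copula is $\Pi$, and $\|\cdot\|$ is the supremum norm, taken over both components in the case of $\bI$.

\begin{defi}
A copula $C_0$ is \emph{smooth} if it is $C^\infty$ on $(0,1)^2$ with a positive density that is bounded outside every neighbourhood of the four corners. It is \emph{regular} if it is real analytic on a neighbourhood of $[0,1]^2$ with $c_0>0$ on $[0,1]^2$. A smooth copula is \emph{Archimedean} if $\varphi(C_0(s,t))=\varphi(s)+\varphi(t)$ for a continuous, strictly decreasing $\varphi$ on $(0,1]$ with $\varphi(1)=0$.
\end{defi}
The independence and Frank copulas are regular and Archimedean. The Farlie--Gumbel--Morgenstern copulas with parameter $0<|\theta|<1$ are regular and not Archimedean. The Gumbel copulas and the Clayton copulas with positive parameter are smooth and Archimedean. The Gaussian copulas with correlation in $(-1,1)\setminus\{0\}$ are smooth and not Archimedean. We refer to \citet{nelsen2006} for copula theory.

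\begin{defi}\label{type}
A marginal $X$ is of \emph{type} $\gamma\ge0$ if it has a bounded density and the density $f$ of $\log X$ satisfies the following conditions for some $\sigma,K>0$.
\begin{enumerate}[(a)]
\item The function $f$ extends to a bounded holomorphic function on $|\operatorname{Im}z|<\sigma$. On this strip $f$ and the extension of $\bar F$ have no zeros, and $|f'/f|+|f/\bar F|\le K(1+|z|)^\gamma$.
\item For real $\xi\ge1$ we have $f(\xi)/\bar F(\xi)\ge\xi^\gamma/K$, and $\liminf_{\xi\to\infty}f(\xi)/\bar F(\xi)>2$.
\end{enumerate}
\end{defi}

\begin{ex}
Every lognormal distribution is of type $1$. Indeed, for the standard normal density $f'/f=-z$. Uniformly in a strip, $\bar F/f=\int_0^\infty e^{-zv-v^2/2}dv\sim1/z$ as $\operatorname{Re}z\to\infty$, and $\bar F\to1$ as $\operatorname{Re}z\to-\infty$. Hence a thin strip contains no zero of $\bar F$. In the same way, the generalized beta distributions of the second kind, with $f(\xi)\propto e^{ap\xi}(1+e^{a\xi})^{-p-q}$ up to location, are of type $0$ when $ap\ge1$ and $aq>2$. They include Dagum and Singh--Maddala distributions.
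\end{ex}

From now on $K$ is a positive constant that may change from line to line. It may depend on the marginals, on the reference copula $C_0$ and on the number $\kappa$ below, but not on $\delta$, $R$ or the copulas being compared. We write
\[
\ell=\log(1/\delta),\qquad r=R^\gamma\quad(R\ge2).
\]
A marginal of type $\gamma$ has finite variance and satisfies
\begin{gather}
F(-R)\le Ke^{-R},\qquad \bar F(\xi+v)\le Ke^{-2v}\bar F(\xi)\quad(\xi,v\ge0),\label{tails}\\
f(R)\le Kr\bar F(R),\qquad f(-R)\le KrF(-R).\label{mass}
\end{gather}
The last inequality holds because, by (a), $f$ varies by a bounded factor on $[-R-1/r,-R]$.

\begin{defi}
For $\kappa>0$, let $\U(C_0)$ be the set of copulas with a density satisfying $e^{-\kappa}c_0\le c\le e^\kappa c_0$. The \emph{modulus of continuity} on this set is
\[
\omega(\delta)=\sup\big\{\|C-\tilde C\|:\ C,\tilde C\in\U(C_0),\ \|\bI_C-\bI_{\tilde C}\|\le\delta\big\}.
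\]
\end{defi}

\begin{ex}\label{lomax}
Consider the Pareto model of \citet{sankaran1993}, with survival function $(1+x_1+x_2+\theta x_1x_2)^{-\lambda}$, where $\lambda>2$ and $0\le\theta\le\lambda+1$. Given $X_2>x_2$, the survival function of $X_1$ is
\[
\Big(1+\frac{1+\theta x_2}{1+x_2}\,x_1\Big)^{-\lambda},
\]
which is a rescaled copy of the marginal. The same holds with the indices exchanged. Neither the marginals nor the VBZC therefore depend on $\theta$. As $\theta\to1$ the copula density tends uniformly to $1$. For these marginals, which are of type $0$, we thus have $\omega(0)>0$ at $C_0=\Pi$.
\end{ex}

We shall use Abel's criterion \citep{genest1986} in the following form.

\begin{lem}\label{abel}
A smooth copula $C_0$ is Archimedean if and only if $\partial_1C_0/\partial_2C_0=k_1(s)/k_2(t)$ for some positive continuous functions $k_1,k_2$. In that case $\varphi$ is $C^\infty$ with $\varphi'<0$ on $(0,1)$.
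\end{lem}
\begin{proof}
Both partial derivatives are positive. Suppose $C_0$ is Archimedean, and choose $t$ at which $\varphi$ is differentiable. The defining equation shows that $\varphi$ is differentiable at $C_0(s,t)$ and then at $s$, with $\varphi'(s)=\varphi'(t)\,\partial_1C_0/\partial_2C_0$. This gives the factorization and the assertions on $\varphi$.

Conversely, let $V_i$ be a primitive of $-k_i$. Then $C_0$ is constant on the level sets of $V_1(s)+V_2(t)$, which are connected. Hence $\psi(C_0)=V_1(s)+V_2(t)$ for a continuous, strictly decreasing $\psi$. Letting $s$ or $t$ tend to $1$ shows that the limits $V_i(1-)$ are finite and that $\varphi=\psi-V_1(1-)-V_2(1-)$ is a generator.
\end{proof}

\section{Stability properties of the VBZC}
For $C,\tilde C\in\U(C_0)$, define
\[
\alpha(\eta)=\log\frac{\tilde E(X_1\mid\log X_2>\eta)}{E(X_1\mid\log X_2>\eta)},\qquad
\beta(\xi)=\log\frac{\tilde E(X_2\mid\log X_1>\xi)}{E(X_2\mid\log X_1>\xi)}.
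\]
These are the logarithms of the unknown scale factors, and $|\alpha|,|\beta|\le2\kappa$. The first three results are stated for $\U(\Pi)$. They also apply near any regular copula, since its density is bounded above and away from zero.

\begin{lem}\label{shear}
Let the marginals be of type $\gamma$, and let $C,\tilde C\in\U(\Pi)$ satisfy $\|\bI_C-\bI_{\tilde C}\|\le\delta$. Then, for all $\xi,\eta$,
\begin{align*}
|\tilde S(\xi,\eta)-S(\xi-\alpha(\eta),\eta)|&\le K\sqrt\delta\,\bar F_2(\eta),\\
|\tilde S(\xi,\eta)-S(\xi,\eta-\beta(\xi))|&\le K\sqrt\delta\,\bar F_1(\xi).
\end{align*}
\end{lem}
\begin{proof}
Fix $\eta$. Let $Y$ and $\tilde Y$ have the two conditional distributions of $X_1$ given $\log X_2>\eta$, each rescaled to have mean one. Their densities and second moments are at most $K$. By the Cauchy--Schwarz inequality, their Lorenz curves satisfy $1-L(u),\,1-\tilde L(u)\le K\sqrt{1-u}$. Hence \eqref{ident} gives
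\begin{equation}\label{lorenz}
|L-\tilde L|=\frac{u(1-L)(1-\tilde L)}{1-u}\,|I_Y-I_{\tilde Y}|\le K\delta .
\end{equation}
Now $\int_0^yP(Y\le v)\,dv=\max_u\{uy-L(u)\}$. The function $y\mapsto P(Y\le y)-P(\tilde Y\le y)$ therefore has integral at most $K\delta$ in absolute value over every interval. As it is $K$-Lipschitz, it is bounded by $K\sqrt\delta$. This is the first inequality, and the second is symmetric.
\end{proof}

\begin{thm}[Stability given one conditional mean]\label{onemean}
Under the assumptions of Lemma \ref{shear}, for each $\xi_0$ there is a constant $K$ such that
\[
\|C-\tilde C\|\le K\big(\sqrt\delta+|\beta(\xi_0)|\big).
\]
\end{thm}
\begin{proof}
Since $f_2$ is bounded, $S$ is Lipschitz in $\eta$. The two inequalities of Lemma \ref{shear} at $\xi_0$ give
\[
|S(\xi_0-\alpha(\eta),\eta)-S(\xi_0,\eta)|\le K\big(\sqrt\delta+|\beta(\xi_0)|\big).
\]
The left side is at least $|\alpha(\eta)|\bar F_2(\eta)/K$, because $|\alpha|\le2\kappa$ and $c\ge e^{-\kappa}$. Moreover, for every $\xi$, the first inequality of the lemma and the boundedness of $f_1$ and $c$ give
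\begin{equation}\label{diff}
|\tilde S(\xi,\eta)-S(\xi,\eta)|\le K\big(\sqrt\delta+|\alpha(\eta)|\big)\bar F_2(\eta).
\end{equation}
The result follows.
\end{proof}

Without this extra number, we obtain information on the scales from the upper tails.

\begin{thm}[Logarithmic stability]\label{upper}
Under the assumptions of Lemma \ref{shear}, $\|C-\tilde C\|\le K\ell^{-2\gamma}$ for all small $\delta$.
\end{thm}
\begin{proof}
We may assume $\gamma>0$. Take $R=\ell/2$ and fix $\eta$. The two conditional survival functions of $\log X_1$ given $\log X_2>\eta$ lie between $e^{-\kappa}\bar F_1$ and $e^\kappa\bar F_1$. Also $f_1/\bar F_1\ge r/K$ on $[R-1,\infty)$. For small $\delta$, the points at which these two functions take a given value $v\le\bar F_1(R)$ therefore lie in $[R-1,\infty)$ and differ by at most $K/r$. At $u=F_1(R)$, the conditional upper means of $X_1$ thus satisfy
\[
\big|\log(\tilde M^+(u)/M^+(u))\big|\le K/r .
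\]
By \eqref{tails}, both upper means are at most $e^R+e^\kappa E(X_1-e^R)_+/\bar F_1(R)\le Ke^R$. So $\mu/M^+(u)$ and $\tilde\mu/\tilde M^+(u)$ are at least $\sqrt\delta/K$, and by \eqref{ident} they differ by at most $\delta$. Consequently
\begin{equation}\label{pin}
\big|\alpha(\eta)-\log(\tilde M^+(u)/M^+(u))\big|\le K\sqrt\delta .
\end{equation}
Hence $|\alpha|\le K/r$ everywhere, and \eqref{diff} gives $|\tilde S(0,\eta)-S(0,\eta)|\le(K/r)\bar F_2(\eta)$ for all $\eta$.

Next consider the two conditional survival functions of $\log X_2$ given $\log X_1>0$. Let them take a value $v\le\bar F_2(R)$ at $\eta$ and $\tilde\eta$. As before $\eta,\tilde\eta\ge R-1$, and by symmetry we may assume $\eta\le\tilde\eta$. Since $S(0,\eta)=\tilde S(0,\tilde\eta)$,
\[
\frac Kr\,\bar F_2(\tilde\eta)\ge S(0,\eta)-S(0,\tilde\eta)\ge\frac1K\int_\eta^{\tilde\eta}f_2\ge\frac rK\,(\tilde\eta-\eta)\,\bar F_2(\tilde\eta).
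\]
Thus $\tilde\eta-\eta\le K/r^2$. The analogue of \eqref{pin} for the second variable gives $|\beta(0)|\le K/r^2+K\sqrt\delta$, and Theorem \ref{onemean} completes the proof.
\end{proof}

Away from Archimedean copulas, four interior points take the place of the tails.

\begin{lem}\label{four}
Let $C_0$ be smooth and not Archimedean. There are points $\xi_1,\xi_2,\eta_1,\eta_2$ such that, for all small $\kappa$ and all $C,\tilde C\in\U(C_0)$,
\[
|\beta(\xi_1)|\le K\max_{i,j}\big|S(\xi_i-\alpha(\eta_j),\eta_j)-S(\xi_i,\eta_j-\beta(\xi_i))\big| .
\]
\end{lem}
\begin{proof}
Let $p=-\partial_\xi S_0$ and $q=-\partial_\eta S_0$. By Lemma \ref{abel}, $p/q$ is not a product of a function of $\xi$ and a function of $\eta$. Choose the points so that the matrix $\big((p/q)(\xi_i,\eta_j)\big)$ is nonsingular. Write $\alpha_j=\alpha(\eta_j)$ and $\beta_i=\beta(\xi_i)$. Increments of $S$ are signed probabilities of half-strips, so
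\[
S(\xi_i-\alpha_j,\eta_j)-S(\xi_i,\eta_j-\beta_i)=p_{ij}\alpha_j-q_{ij}\beta_i ,
\]
where $p_{ij}\to p(\xi_i,\eta_j)$ and $q_{ij}\to q(\xi_i,\eta_j)$ as $\kappa\to0$, uniformly in $C,\tilde C$. These four linear forms in $\alpha_1,\alpha_2,\beta_1,\beta_2$ have determinant $\pm(p_{11}p_{22}q_{12}q_{21}-p_{12}p_{21}q_{11}q_{22})$. It is bounded away from zero for small $\kappa$.
\end{proof}

\begin{thm}[Stability at non-Archimedean copulas]\label{holder}
Let the marginals be of type $\gamma$, and let $C_0$ be regular and not Archimedean. Then $\omega(\delta)\le K\sqrt\delta$ for all sufficiently small $\kappa$.
\end{thm}
\begin{proof}
Lemmas \ref{shear} and \ref{four} give $|\beta(\xi_1)|\le K\sqrt\delta$. Apply Theorem \ref{onemean} with $\xi_0=\xi_1$.
\end{proof}

\section{Distributions with nearly equal Zenga curves}
Throughout this section both marginals are of type $\gamma$, the copula $C_0$ is regular, and $\kappa>0$ is arbitrary. We first perturb $S_0$ on a large square and then extend the perturbation to the plane.

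\subsection{Extension from a square}
\begin{lem}\label{compare}
Let $Y$ and $\tilde Y$ be positive with finite means.
\begin{enumerate}[(i)]
\item If their quantile functions, or their densities, have ratio in $[e^{-\theta},e^\theta]$, then $\|I_Y-I_{\tilde Y}\|\le2\theta$.
\item Suppose the density of $Y$ is within a factor $K$ of that of $\lambda X_i$ for some $\lambda\in[1/2,2]$. If $\tilde Y=\min\{\max\{Y,1/m\},m\}$ with $m\ge8$, then $\|I_Y-I_{\tilde Y}\|\le Km^{-1/3}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The case of quantile functions follows from $M^-/M^+\le1$. For densities we have $\tilde Q(1-v)\le Q(1-e^{-\theta}v)$ and $\tilde Q(v)\ge Q(e^{-\theta}v)$. Integration gives
\[
\tilde M^+(u)\le e^\theta M^+(u),\qquad \tilde M^-(u)\ge M^-(u)-\theta Q(u)\ge M^-(u)-\theta M^+(u).
\]
Thus $\tilde M^-/\tilde M^+\ge M^-/M^+-2\theta$, and we may exchange the two variables.

(ii) Both variables have lower means at most $K$ and upper means at least $1/K$. If $Q(u)\ge m^{1/3}$, both upper means at $u$ are at least $m^{1/3}$, so both ratios are at most $Km^{-1/3}$. Otherwise $1-u\ge P(Y>m^{1/3})$, and \eqref{tails} gives
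\[
\frac{E(Y-m)_+}{1-u}\le K\int_m^\infty(y/m^{1/3})^{-2}\,dy=Km^{-1/3}.
\]
In this case the upper means differ by at most $Km^{-1/3}$ and the lower means by at most $1/m$.
\end{proof}

Let $\Delta$ be a smooth function on $[-R,R]^2$. Regard it as a function of $s=\bar F_1(\xi)$ and $t=\bar F_2(\eta)$ on a rectangle inside the unit square. Extend it linearly in $s$ on each of the two outer intervals, with value zero at $s=0$ and $s=1$, and then do the same in $t$. Call the result $\hat\Delta$ and put $C_\Delta=C_0+\hat\Delta$. This is the bilinear extension familiar from the proof of Sklar's theorem \citep{nelsen2006}.

\begin{lem}\label{extend}
There is $\theta_0>0$ such that the following holds for all large $R$. If
\begin{equation}\label{adm}
|\partial_\xi^i\partial_\eta^j\Delta|\le\theta_0\,r^{i+j-2}f_1(\xi)f_2(\eta)\quad\text{on }[-R,R]^2,\qquad i,j\in\{0,1\},
\end{equation}
then $C_\Delta\in\U(C_0)$. Further, let $S$ and $\tilde S$ be the survival functions of two such copulas. Suppose that, for some function $w$ with $|w|\le1/2$,
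\begin{equation}\label{sandwich}
\tilde S(\xi+w(\eta)+e^{-R},\eta)\le S(\xi,\eta)\le\tilde S(\xi+w(\eta)-e^{-R},\eta)
\end{equation}
whenever $|\xi|\le R-1$ and $|\eta|\le R$. Then $\|I_{12}-\tilde I_{12}\|\le Ke^{-R/3}$. The symmetric statement holds for $I_{21}$.
\end{lem}
\begin{proof}
The function $\hat\Delta$ is continuous, vanishes on the boundary of the unit square, and is smooth on each of nine rectangles. On the central one, $\partial_s\partial_t\hat\Delta=\partial_\xi\partial_\eta\Delta/(f_1f_2)$. On the side and corner rectangles, its absolute value is an expression such as
\[
\frac{|\partial_\xi\Delta(\xi,R)|}{f_1(\xi)\bar F_2(R)}\qquad\text{or}\qquad\frac{|\Delta(-R,R)|}{F_1(-R)\bar F_2(R)}.
\]
By \eqref{mass} and \eqref{adm}, all these are at most $K\theta_0$. Since $c_0$ is bounded away from zero, $C_\Delta\in\U(C_0)$ for small $\theta_0$.

Let $|\eta|\le R$, and let $q,\tilde q$ be the two quantile functions of $\log X_1$ given $\log X_2>\eta$. By \eqref{sandwich}, $|\tilde q-w(\eta)-q|\le e^{-R}$ wherever $|q|\le R-1$. By monotonicity, the same bound holds at all levels after both $q$ and $\tilde q-w(\eta)$ are truncated at $\pm(R-1)$. Scale invariance and Lemma \ref{compare}, with $m=e^{R-1}$, show that the two conditional Zenga curves differ by at most $Ke^{-R/3}$.

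For the remaining $\eta$, put $t=\bar F_2(\eta)$. The conditional density of $X_1$, divided by its marginal density, is $t^{-1}\int_0^tc(s,v)\,dv$, which is at least $1/K$. For $\eta\le-R$ it equals $1+O(e^{-R})$ by \eqref{tails}. For $\eta\ge R$, the contribution of $\hat\Delta$ does not depend on $t$, and that of $C_0$ varies by at most $K\bar F_2(R)\le Ke^{-R}$. By Lemma \ref{compare}(i), each conditional Zenga curve at such an $\eta$ is within $Ke^{-R}$ of the one at the nearer endpoint $\pm R$.
\end{proof}

\subsection{Construction at an Archimedean copula}
Let $C_0$ now be Archimedean, and put $g(t)=\partial_1C_0(0,t)$. This function is analytic near $[0,1]$, with $g(0)=0$, $g(1)=1$ and $g'=c_0(0,\cdot)>0$. Its inverse $G$ is analytic and increasing near $[0,1]$. Differentiating $C_0(C_0(v,s),t)=C_0(v,C_0(s,t))$ at $v=0$ gives $g(C_0(s,t))=g(s)g(t)$. Hence
\[
S_0=G(e^{-A-B}),\qquad A(\xi)=-\log g(\bar F_1(\xi)),\quad B(\eta)=-\log g(\bar F_2(\eta)).
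\]
Write $a=A'$ and $b=B'$. Then $a=\chi(\bar F_1)f_1/\bar F_1$, where $\chi(s)=sg'(s)/g(s)$ is analytic and positive on $[0,1]$. Since $f_1$ is bounded on a strip, $\bar F_1$ maps a thin strip into a small neighbourhood of $[0,1]$. After decreasing $\sigma\le1$, Definition \ref{type}(a) therefore shows that $a$ is holomorphic and has no zeros on $|\operatorname{Im}z|<\sigma$, with
\begin{equation}\label{abound}
|a(z)|+|a'(z)/a(z)|\le K(1+|z|)^\gamma .
\end{equation}
The same holds for $b$.

\par Smooth functions of $(\xi,\eta)$ form a Lie algebra under $\{V,W\}=\partial_\xi V\,\partial_\eta W-\partial_\eta V\,\partial_\xi W$. With
\[
D_1=b(\eta)\partial_\xi,\qquad D_2=a(\xi)\partial_\eta,
\]
we have $\{A,\cdot\}=D_2$, $\{B,\cdot\}=-D_1$ and $\{A,B\}=ab$.

\par We use two classical facts \citep[Chapter V]{jacobson1962}. First, for noncommuting symbols $x,y$, the part of degree $k$ of $\log(e^xe^y)$ is a Lie polynomial. Second, if a Lie polynomial of degree $k$ is written as a sum $\sum c_w\,w_1\cdots w_k$ over words, then it equals $k^{-1}\sum c_w[w_1,[w_2,\dots,[w_{k-1},w_k]]]$.

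\par Let $Z_k$ be the part of degree $k$ of $\log(e^xe^y)$, evaluated at $x=A$, $y=B$ in our Lie algebra. Thus
\[
Z_1=A+B,\qquad Z_2=\tfrac12ab,\qquad Z_3=\tfrac1{12}(a^2b'+a'b^2).
\]
The formal series $H_\varepsilon=\sum_{k\ge1}\varepsilon^{k-1}Z_k$ satisfies
\begin{equation}\label{formal}
H_\varepsilon=e^{\varepsilon D_1}H_{-\varepsilon}=e^{\varepsilon D_2}H_{-\varepsilon}.
\end{equation}
Indeed, $\varepsilon H_\varepsilon$ corresponds to $\log(e^{\varepsilon x}e^{\varepsilon y})$ and $\varepsilon H_{-\varepsilon}$ to $\log(e^{\varepsilon y}e^{\varepsilon x})$. The first product is obtained from the second by conjugation with $e^{\varepsilon x}$, and also by conjugation with $e^{-\varepsilon y}$. Since $e^{\varepsilon D_1}$ and $e^{\varepsilon D_2}$ are the Taylor expansions of a horizontal and a vertical shear, \eqref{formal} is a formal version of the relation we need. We shall truncate the series.

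\par For $Z_k$, the sum $\sum|c_w|$ is at most the coefficient of $v^k$ in $-\log(2-e^{2v})$. Evaluation at $v=1/4$ bounds this coefficient by $2\cdot4^k$. Therefore, for $k\ge2$,
\begin{equation}\label{dynkin}
Z_k=\sum_{\mathcal W}d_{\mathcal W}\,\mathcal W(ab),\qquad\sum_{\mathcal W}|d_{\mathcal W}|\le4^k,
\end{equation}
where $\mathcal W$ runs over the products of $k-2$ factors from $\{D_1,D_2\}$.

\begin{lem}\label{cauchy}
Let $\mathcal W$ be a product of $k\ge0$ factors from $\{D_1,D_2\}$, and let $i,j\in\{0,1\}$. For real $|\xi|,|\eta|\le R+1$,
\[
|\partial_\xi^i\partial_\eta^j\mathcal W(ab)|\le K^{k+1}r^k(r+k)^{k+i+j}\,a(\xi)b(\eta),
\]
with $K$ independent of $k$ and $R$.
\end{lem}
\begin{proof}
Put $h=\sigma/(2(r+k))$, so that $(k+1)h\le\sigma/2$. On the complex disc of radius $(k+1)h$ about $\xi$, \eqref{abound} gives both
\[
|a|\le Kr\qquad\text{and}\qquad|a|\le a(\xi)e^{Kr(k+1)h}\le K^{k+1}a(\xi).
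\]
The same bounds hold for $b$. Use the second bound for the initial function $ab$ on the product of the two discs. By the first bound and Cauchy's estimate, each application of $D_1$ or $D_2$ costs a factor $Kr/h$ if both radii are reduced by $h$. After $k$ steps the radii equal $h$, and the remaining derivatives cost $h^{-i-j}$.
\end{proof}

\begin{thm}[Instability at Archimedean copulas]\label{lower}
Let the marginals be of type $\gamma$, let $C_0$ be regular and Archimedean, and let $\kappa>0$. For all small $\delta$ there are $C^-,C^+\in\U(C_0)$ such that $C^-\le C_0\le C^+$ and
\[
\|\bI_{C^+}-\bI_{C^-}\|\le\delta,\qquad\int_0^1\!\!\int_0^1|C^\pm-C_0|\,ds\,dt\ge K^{-1}\ell^{-\gamma-\max(\gamma,1)}.
\]
\end{thm}
\begin{proof}
Let $R$ be a large integer, and put
\[
\varepsilon=\frac{\varepsilon_0}{r(r+R)},\qquad H^\pm=\sum_{k=1}^R(\mp\varepsilon)^{k-1}Z_k,\qquad V^\pm=H^\pm-A-B .
\]
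The small constant $\varepsilon_0$ will not depend on $R$. Until it is fixed, $K$ does not depend on $\varepsilon_0$.

We first bound the correction $V^\pm$. For $0\le k\le R$ we have $\varepsilon r(r+k)\le\varepsilon_0$ and $(r+k)^{i+j}\le4^kr^{i+j}$. So \eqref{dynkin} and Lemma \ref{cauchy} give
\[
\varepsilon^{k+1}|\partial_\xi^i\partial_\eta^jZ_{k+2}|\le K\varepsilon(K\varepsilon_0)^kr^{i+j}ab\qquad\text{on }[-R-1,R+1]^2.
\]
Summing over $k$, we obtain for small $\varepsilon_0$
\begin{equation}\label{V}
|\partial_\xi^i\partial_\eta^jV^\pm|\le K\varepsilon r^{i+j}ab,\qquad\mp V^\pm\ge\tfrac14\varepsilon ab .
\end{equation}
Since $a,b\le Kr$ and $\varepsilon r^2\le\varepsilon_0$, it follows that $|\partial_\xi^i\partial_\eta^jV^\pm|\le K\varepsilon_0r^{i+j}$. For the same reason $\partial_\xi H^+\ge a/2$ and $\partial_\eta H^+\ge b/2$.

Next we construct the copulas. Put $\Theta=e^{-A-B}$ and, on $[-R,R]^2$,
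\[
\Delta^\pm=G(e^{-H^\pm})-S_0=-\Theta V^\pm\,\Gamma(\Theta,V^\pm),\qquad\Gamma(\Theta,V)=\int_0^1e^{-vV}G'(\Theta e^{-vV})\,dv .
\]
The function $\Gamma$ is smooth and positive for $0\le\Theta\le1$ and small $|V|$. Moreover,
\[
|\partial_\xi^i\partial_\eta^j\Theta|\le Kr^{i+j}\Theta,\qquad\Theta ab=g'(\bar F_1)g'(\bar F_2)f_1f_2 .
\]
The chain rule and \eqref{V} now give
\begin{equation}\label{Delta}
|\partial_\xi^i\partial_\eta^j\Delta^\pm|\le K\varepsilon r^{i+j}f_1f_2\le K\varepsilon_0r^{i+j-2}f_1f_2,\qquad\pm\Delta^\pm\ge\varepsilon f_1f_2/K .
\end{equation}
By Lemma \ref{extend}, $C^\pm=C_{\Delta^\pm}$ belongs to $\U(C_0)$ for small $\varepsilon_0$. The extension preserves signs, so $C^-\le C_0\le C^+$. By \eqref{Delta}, $\iint|C^\pm-C_0|\ge\varepsilon/K$.

Finally we compare the curves. Let $|\xi|\le R-1$ and $|\eta|\le R$, and put $w=\varepsilon b(\eta)$. Then $0<w\le K\varepsilon_0/r\le1/2$. For small $\varepsilon_0$ and large $R$, \eqref{abound} shows that $a$ stays between $a(\xi)/2$ and $2a(\xi)$ on $[\xi-e^{-R},\xi+w+e^{-R}]$.

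In $H^+(\xi+w,\eta)$, expand each $Z_k(\xi+\varepsilon b,\eta)$ in powers of $\varepsilon$ up to degree $R-k$, noting that $b^n\partial_\xi^n=D_1^n$. By \eqref{formal}, the polynomial parts add up to $H^-(\xi,\eta)$. The $k$th remainder is at most $\varepsilon^R|D_1^{R-k+1}Z_k|$, evaluated at an intermediate point. By \eqref{dynkin} and the identity $D_1Z_1=ab$, the function $D_1^{R-k+1}Z_k$ is a combination of terms $\mathcal W(ab)$ with $R-1$ factors, whose coefficients have absolute sum at most $4^R$. Lemma \ref{cauchy} gives
\begin{align*}
|H^+(\xi+w,\eta)-H^-(\xi,\eta)|&\le R\,4^RK^R\big(\varepsilon r(r+R)\big)^{R-1}\cdot2w\,a(\xi)\\
&\le K^R\varepsilon_0^{R-1}a(\xi)\le\tfrac14e^{-R}a(\xi)
\end{align*}
once $\varepsilon_0$ is fixed small enough. As $\partial_\xi H^+\ge a(\xi)/4$ on the interval above,
\[
H^+(\xi+w-e^{-R},\eta)\le H^-(\xi,\eta)\le H^+(\xi+w+e^{-R},\eta).
\]
This is \eqref{sandwich} with $S=S^-$ and $\tilde S=S^+$. The second identity in \eqref{formal} gives the vertical version in the same way, with shift $\varepsilon a(\xi)$. Hence $\|\bI_{C^+}-\bI_{C^-}\|\le Ke^{-R/3}$ by Lemma \ref{extend}. The choice $R=\lceil4\ell\rceil$ completes the proof.
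\end{proof}

\subsection{The dichotomy}
\begin{thm}[Modulus of continuity of the VBZC]\label{main}
Let both marginals be of type $\gamma$ and let $C_0$ be regular.
\begin{enumerate}[(i)]
\item If $C_0$ is Archimedean, then for every $\kappa>0$ and all small $\delta$,
\[
K^{-1}\ell^{-\gamma-\max(\gamma,1)}\le\omega(\delta)\le K\ell^{-2\gamma}.
\]
The two orders agree when $\gamma\ge1$. For lognormal marginals, $\omega(\delta)\asymp(\log1/\delta)^{-2}$.
\item If $C_0$ is not Archimedean, then for every sufficiently small $\kappa>0$ and all small $\delta$,
\[
K^{-1}\ell^{-\gamma}\sqrt\delta\le\omega(\delta)\le K\sqrt\delta .
\]
\end{enumerate}
\end{thm}
\begin{proof}
In view of Theorems \ref{upper}, \ref{holder} and \ref{lower}, only the lower bound in (ii) remains. Let $\psi$ be a smooth function supported in $[-1,1]$, with $0\le\psi\le\psi(0)=1$. Take $R=\lceil4\ell\rceil$ and $0<h\le1/r$, and put
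\[
w(\eta)=\frac{\varepsilon_0h}{r}\,\psi(\eta/h),\qquad\Delta(\xi,\eta)=S_0(\xi-w(\eta),\eta)-S_0(\xi,\eta).
\]
Then $|w|\le\varepsilon_0/r^2$ and $|w'|\le K\varepsilon_0/r$. For $|\xi|\le R+1$, $i\in\{1,2\}$ and $j\in\{0,1\}$ we have $|\partial_\xi^i\partial_\eta^jS_0|\le Kr^{i-1}f_1(\xi)$. A shift by $w$ changes $f_1$ by a bounded factor, and $f_2\ge1/K$ on the support of $w$. Hence \eqref{adm} holds for small $\varepsilon_0$. Condition \eqref{sandwich} holds for the pair $C_0,C_\Delta$, so their first components differ by at most $Ke^{-R/3}\le\delta$.

For every $\xi$, the two survival functions of $X_2$ given $\log X_1>\xi$ agree outside $[e^{-h},e^h]$. On this interval they differ by at most $Kh$. For $|\xi|\le R$ this follows from $f_1/\bar F_1\le Kr$, and for other $\xi$ from the linear extension. The two quantile functions therefore differ by at most $Kh^2$ in $L^1$, and only at levels in a fixed compact subinterval of $(0,1)$. So the lower and upper means, and hence the second components of the VBZC, differ uniformly by at most $Kh^2$.

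Take $h$ to be a small multiple of $\sqrt\delta$. Then $\omega(\delta)\ge|\Delta(0,0)|\ge\sqrt\delta/(Kr)$, as required.
\end{proof}

\section{The VBZC at intermediate quantile levels}
In applications the curve is estimated on a window $J_\tau=[\tau,1-\tau]^2$. For instance, \citet{shifna2026a} take $\tau=0.2$. On a window the dichotomy concerns exact equality of curves, and it needs neither analyticity nor the tail conditions of Definition \ref{type}.

\begin{thm}[Identification from a window]\label{window}
Let the marginals have finite means and positive $C^\infty$ densities on $(0,\infty)$, and let $C_0$ be smooth.
\begin{enumerate}[(i)]
\item If $C_0$ is Archimedean, then for all $\kappa>0$ and $0<\tau<1/2$ there are $C^\pm\in\U(C_0)$ such that $C^-<C_0<C^+$ on $J_\tau$ and $\bI_{C^-}=\bI_{C^+}$ on $J_\tau$.
\item If $C_0$ is not Archimedean, there is $\kappa>0$ with the following property. For every $0<\tau'<1/2$ there is $\tau>0$ such that two copulas in $\U(C_0)$ whose curves agree on $J_\tau$ coincide on $J_{\tau'}$.
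\end{enumerate}
\end{thm}
\begin{proof}
(i) Put $A=\varphi(\bar F_1)$ and $B=\varphi(\bar F_2)$, so that $S_0=\varphi^{-1}(A+B)$. By Lemma \ref{abel}, $a=A'$ and $b=B'$ are smooth and positive. The algebraic identity \eqref{formal} holds for these functions. Fix $R$ so that, under $C_0$, the logarithms of all marginal and conditional quantiles with levels in $J_\tau$ lie in $[-R+1,R-1]$. Write $\Omega_j=[-R-j,R+j]^2$. In this part $\varepsilon\to0$, constants may depend on $R$, and $O(\cdot)$ refers to the $C^2$ norm on compact sets unless stated otherwise.

Define
\[
U_1(\xi,\eta)=(\xi+\varepsilon b(\eta),\eta),\qquad U_2(\xi,\eta)=(\xi,\eta+\varepsilon a(\xi)),\qquad\Phi=U_2\circ U_1^{-1},
\]
and let $H=Z_1-\varepsilon Z_2+\varepsilon^2Z_3$. By \eqref{formal}, $H\circ\Phi-H=O(\varepsilon^3)$. Let $d$ be this difference multiplied by a fixed smooth cutoff that equals one on $\Omega_4$ and is supported inside $\Omega_5$.

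The map $\Phi$ decreases $\xi$ and increases $\eta$ everywhere, and does so by at least $\varepsilon/K$ on $\Omega_5$. An orbit starting in $\Omega_5$ therefore leaves it within $K/\varepsilon$ steps and never returns. Since $\Phi=\mathrm{id}+O(\varepsilon)$, the discrete Gronwall inequality bounds the first and second derivatives of these iterates by $K$. Thus
\[
\hat H=H+\sum_{n\ge0}d\circ\Phi^n=H+O(\varepsilon^2)\qquad\text{on }\Omega_5 .
\]
By telescoping, $\hat H\circ\Phi=\hat H$ on $\Omega_4$, so $\hat H\circ U_1=\hat H\circ U_2$ on $\Omega_3$.

Put $T^+=\varphi^{-1}(\hat H)$ and $T^-=T^+\circ U_1$. On $\Omega_3$,
\[
T^\pm=S_0\pm\tfrac12\varepsilon\,|(\varphi^{-1})'(A+B)|\,ab+O(\varepsilon^2).
\]
Let $S^\pm=S_0+\zeta\,(T^\pm-S_0)$, where $\zeta$ is a smooth cutoff equal to one on $\Omega_2$ and supported inside $\Omega_3$. For small $\varepsilon$,
\begin{equation}\label{exact}
S^-=S^+\circ U_1=S^+\circ U_2,\qquad S^-<S_0<S^+\qquad\text{on }\Omega_1 .
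\end{equation}

It remains to match the contributions of the tails to the partial means. Let $m_-(\eta)$ and $m_+(\eta)$ be the integrals of $(S^+\circ U_1-S^-)e^\xi$ over $\xi<0$ and $\xi>0$. Thus
\[
m_+(\eta)=e^{-\varepsilon b(\eta)}\int_{\varepsilon b(\eta)}^\infty S^+(\xi,\eta)e^\xi\,d\xi-\int_0^\infty S^-(\xi,\eta)e^\xi\,d\xi ,
\]
and similarly for $m_-$. The integrals of $S_0e^\xi$ over half-lines are locally Lipschitz in $\eta$, because $EX_1<\infty$ and $c_0$ is bounded away from the corners. Hence $m_\pm$ and their Lipschitz constants are $O(\varepsilon)$ on compact sets. Add to $S^-$ the function
\[
\zeta_0(\eta)\,\big[m_-(\eta)\psi_-(\xi)+m_+(\eta)\psi_+(\xi)\big].
\]
Here $\zeta_0$ is smooth with compact support and equals one on $[-R,R]$, while $\psi_\pm$ is smooth, supported in $\pm(R+1,R+2)$, and satisfies $\int\psi_\pm e^\xi d\xi=1$. Add also the corresponding function with the variables exchanged. The first addition vanishes for $|\xi|\le R+1$ and the second for $|\eta|\le R+1$. So they preserve \eqref{exact}, and neither affects the integrals corrected by the other.

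The resulting functions $S^\pm-S_0$ have a fixed compact support and mixed derivatives bounded by $K\varepsilon$. For small $\varepsilon$ they therefore define copulas $C^\pm\in\U(C_0)$, ordered as required. Fix $|\eta|\le R$ and condition on $\log X_2>\eta$. Consider $Y=X_1$ under $C^-$ and $Y=e^{-\varepsilon b(\eta)}X_1$ under $C^+$. By construction they have the same mean, and the same values of $P(Y>y)$ and $E\min(Y,y)$ for $e^{-R}\le y\le e^R$. For small $\varepsilon$, their quantiles at levels in $[\tau,1-\tau]$ lie in this interval. Since
\[
\int_0^uQ(p)\,dp=E\min(Y,Q(u))-(1-u)Q(u),
\]
their Zenga curves agree at these levels. The second component is treated in the same way.

(ii) Take $\kappa$ and the four points from Lemma \ref{four}. Choose a compact square $\Omega$ containing these points and all $(\xi,\eta)$ with $(\bar F_1(\xi),\bar F_2(\eta))\in J_{\tau'}$. On $\Omega$, the marginal and conditional quantile levels stay away from $0$ and $1$, uniformly over $\U(C_0)$. Choose $\tau$ so that they lie in $(\tau,1-\tau)$.

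If $\bI_C=\bI_{\tilde C}$ on $J_\tau$, then by \eqref{ident} the conditional Lorenz curves agree there, and so do their derivatives $Q/\mu$. Therefore
\[
\tilde S(\xi,\eta)=S(\xi-\alpha(\eta),\eta)=S(\xi,\eta-\beta(\xi))\qquad\text{on }\Omega .
\]
Lemma \ref{four} gives $\beta(\xi_1)=0$. Setting $\xi=\xi_1$ and using strict monotonicity, we obtain $\alpha=0$ on the range of $\eta$ in $\Omega$. Hence $\tilde S=S$ on $\Omega$.
\end{proof}

\section{Application to rank correlation}
Spearman's rho is $\rho(C)=12\iint C-3$. Suppose it is to be recovered from a reported curve $\hat{\bI}$ with uniform error at most $\delta$. Following the optimal recovery viewpoint \citep{donoho1994}, the least worst-case error is
\[
e(\delta)=\inf_{\hat\rho}\ \sup\big\{|\hat\rho(\hat{\bI})-\rho(C)|:\ C\in\U(\Pi),\ \|\hat{\bI}-\bI_C\|\le\delta\big\},
\]
where the infimum is over all real-valued functions $\hat\rho$ of the reported curve.

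\begin{thm}[Optimal recovery of Spearman's rho]
For any two given lognormal marginals and any $\kappa>0$,
\[
e(\delta)\asymp(\log1/\delta)^{-2}\qquad\text{as }\delta\to0 .
\]
The lower bound is attained by a positively and a negatively quadrant dependent distribution that are compatible with the same reported curve.
\end{thm}
\begin{proof}
Take $C^-\le\Pi\le C^+$ from Theorem \ref{lower} with $\gamma=1$. Both are compatible with $\hat{\bI}=\bI_{C^+}$, so $2e(\delta)\ge\rho(C^+)-\rho(C^-)\ge\ell^{-2}/K$. Conversely, let $\hat\rho$ be the correlation of any copula in $\U(\Pi)$ compatible with $\hat{\bI}$. Its curve is within $2\delta$ of the true curve, and Theorem \ref{upper} bounds the error by $K\ell^{-2}$.
\end{proof}

In this setting, a curve known to accuracy $n^{-1/2}$ guarantees the rank correlation only to accuracy of order $(\log n)^{-2}$. This is a statement about the curve, since the raw sample can of course be used to estimate $\rho$ directly. By Theorem \ref{onemean}, reporting a single conditional mean to the same accuracy as the curve restores a polynomial rate. By \eqref{lorenz} and \eqref{ident}, our lower bounds and Theorem \ref{window} also hold for the vector-valued Lorenz surface of \citet{shifna2026b}.

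\par We have not determined the exact power of the logarithm in Theorem \ref{main}(i) for $0<\gamma<1$, or in Theorem \ref{main}(ii) for $\gamma>0$. For $\gamma=0$, Theorem \ref{main}(i) gives the lower bound $1/\log(1/\delta)$, and Example \ref{lomax} shows that no upper bound tending to zero holds for all such marginals.

\end{document}
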